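\documentclass[a4paper,12pt,abstract=true]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\covi}{\mathbb{C}\mathrm{ov}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}

\begin{document}

\title{A short proof of identifiability for plug-in age-period-cohort models of the Lee-Carter type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a plug-in Lee-Carter model the period and cohort effects are stochastic processes. Beutner, Reese and Urbain showed that, when these are independent random walks, the first two moments determine the parameters if the number of periods $T$ and the maximal age $X>0$ satisfy $T>X+2$. We give a short proof that computes the parameters from the moments of the first two periods. It rests on two covariance identities and one vanishing $2\times2$ minor. The condition on $T$, whose necessity those authors left open, can therefore be replaced by the sharp condition $T\geq2$. A similar calculation proves their three theorems on age-period models at once, again for $T\geq2$.
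\end{abstract}

\noindent{\bf Keywords:} Identifiability; Plug-in Lee-Carter model; Age-period-cohort model; Random walk; Covariance structure.

\section{Introduction}\label{sec:intro}

Since the work of \citet{LC}, mortality has commonly been forecast by extrapolating a latent time index. For the central force of mortality $m_{x,t}$ at age $x=0,\ldots,X$ in period $t=1,\ldots,T$, their age-period model reads
\begin{equation}\label{eq:AP}
\log(m_{x,t})=\alpha_x+\beta_x\kappa_t+\epsilon_{x,t}.
\end{equation}
\citet{RH} added an effect of the year of birth, which gives the age-period-cohort model
\begin{equation}\label{eq:APC}
\log(m_{x,t})=\alpha_x+\beta_x^{(0)}\iota_{t-x}+\beta_x^{(1)}\kappa_t+\epsilon_{x,t}.
\end{equation}
The effects $\kappa_t$ and $\iota_{t-x}$ are often treated as parameters; for the resulting identification problems see \citet{NN} and \citet{HB}. They can also be treated as stochastic processes, as in \citet{DT} for \eqref{eq:AP} and \citet{FPS} for \eqref{eq:APC}. The unknowns are then the age profiles, the error variance and the parameters of these processes. \citet{BRU} call this a plug-in model.

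The main result of \citet[Theorem 3.3]{BRU} concerns \eqref{eq:APC} with two independent random walks plugged in. It says that expected values and covariances identify the parameters if $X>0$ and $T>X+2$. (All numbering refers to the arXiv version of that paper.) Their proof, the only one known to us, first finds the absolute values of the cohort loadings up to a common factor. It then compares signs by means of covariances at lags up to $X+1$, and fixes sign and scale by an argument taken from the age-period case. That argument is repeated for the period loadings. Finally, the drifts are found by distinguishing cases according to which loadings vanish.

The proof given here works with the products of pairs of loadings. These form two matrices of rank one, in which the covariances are linear. Lags zero and one give both matrices except for a single diagonal entry, and the rank condition supplies that entry. Row sums then return the loadings, and the drifts are coordinates with respect to two linearly independent vectors. Longer lags, absolute values, signs and the age-period case play no role. Since only two periods are used, we also answer the question in Remark 3.4(iii) of \citet{BRU}: the condition $T>X+2$ is not necessary. For ages $0,\ldots,100$, for instance, it asks for $104$ periods, whereas two suffice.

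The tools are familiar. \citet{BRU} already use that the covariances at a fixed lag are affine in time. Separating a random walk from noise through variances and first-order autocovariances is standard in the study of earnings; see, for instance, \citet{HPV}. Recovering a diagonal entry from a vanishing minor is a classical device of factor analysis, which goes back to Spearman's tetrad equations; see \citet{AR}. No result from these papers is needed below.

Section \ref{sec:APC} sets up the age-period-cohort model and states the theorem. Section \ref{sec:ext} treats age-period models, and section \ref{sec:disc} contains a brief discussion. The proofs follow in the appendix.

\section{Identifiability of plug-in age-period-cohort Lee-Carter models}\label{sec:APC}

\subsection{Preliminaries}\label{sec:prelim}

The models and the notion of identifiability are those of \citet{BRU}. The errors $\epsilon_{x,t}$ are uncorrelated, have mean zero and variance $\sigma_\epsilon^2$, and are independent of the latent processes. The starting values of the latent processes are fixed constants and do not belong to the parameter vector $\btheta$. Write
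\[
f_{\btheta}(x,t)=\E_{\btheta}(\log(m_{x,t})),\qquad
g_{\btheta}(x,y,s,t)=\covi_{\btheta}(\log(m_{x,s}),\log(m_{y,t}))
\]
for $x,y\in\{0,\ldots,X\}$ and $s,t\in\{1,\ldots,T\}$. A model has \emph{identifiable expected values and covariance structure} if the map $\btheta\mapsto(f_{\btheta},g_{\btheta})$ is injective on its parameter set. We omit the subscript $\btheta$ from now on.

\subsection{Identifiability from two periods}

In \eqref{eq:APC} let
\begin{equation}\label{eq:walks}
\iota_{t-x}=c_0+(t-x+X)\mu_0+\sum_{r=1}^{t-x+X}e^{(0)}_{r-X},\qquad
\kappa_t=c_1+t\mu_1+\sum_{r=1}^{t}e^{(1)}_r.
\end{equation}
Here $c_0$ and $c_1$ are the starting values. For $i=0,1$ the sequence $(e^{(i)}_r)$ is i.i.d.\ with mean zero and variance $\sigma_{e_i}^2$, and the two sequences are independent. The parameter set $\Theta$ consists of all
\[
\btheta=(\balpha,\bbeta^{(0)},\bbeta^{(1)},\mu_0,\mu_1,\sigma_{e_0}^2,\sigma_{e_1}^2,\sigma_\epsilon^2)\in(\R^{X+1})^3\times\R^2\times(0,\infty)^3
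\]
that satisfy
\begin{equation}\label{eq:constraints}
\sum_{x=0}^X\beta_x^{(0)}=\sum_{x=0}^X\beta_x^{(1)}=1,\qquad \bbeta^{(0)}\neq\bbeta^{(1)}.
\end{equation}
Define symmetric matrices $A$ and $B$ by
\[
A_{xy}=\sigma_{e_0}^2\beta_x^{(0)}\beta_y^{(0)},\qquad
B_{xy}=\sigma_{e_1}^2\beta_x^{(1)}\beta_y^{(1)}.
\]
The covariance of two partial sums of the same innovations is the innovation variance times the number of shared terms. Hence the moments are
\begin{align}
f(x,t)&=\alpha_x+\beta_x^{(0)}\big(c_0+(t-x+X)\mu_0\big)+\beta_x^{(1)}(c_1+t\mu_1),\label{eq:f}\\
g(x,y,s,t)&=A_{xy}\big(X+\min\{s-x,t-y\}\big)+B_{xy}\min\{s,t\}+\sigma_\epsilon^2\eins_{\{x=y,\,s=t\}}.\label{eq:g}
\end{align}

\begin{theorem}\label{thm:APC}
Let $X>0$ and $T\geq2$. Then the model \eqref{eq:APC}, \eqref{eq:walks} has identifiable expected values and covariance structure on $\Theta$.
\end{theorem}

\begin{remark}\label{rem:APC}
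(i) Theorem 3.3 of \citet{BRU} is the case $T>X+2$.

(ii) The bound $T\geq2$ is sharp. For $T=1$, replacing $(\balpha,\mu_1)$ by $(\balpha-\bbeta^{(1)},\mu_1+1)$ changes none of the $\log(m_{x,1})$.

(iii) Loadings may be negative or zero. As written, the proof in \citet{BRU} cancels $\beta_{X-1}^{(0)}$ after its equation (11), and its comparison of signs after equation (12) needs $\beta_X^{(0)}\neq0$. Our proof also covers the points of $\Theta$ at which these loadings vanish.
\end{remark}

\section{Some extensions}\label{sec:ext}

The same method handles the age-period model \eqref{eq:AP}. Let $(e_t)_{t\in\mathbb{Z}}$ be i.i.d.\ with mean zero and variance $\sigma_e^2$, and let $\kappa_t=c+\mu t+u_1+\cdots+u_t$ with one of the following choices:
\begin{enumerate}
\item[(a)] $u_t=e_t$ (random walk);
\item[(b)] $u_t=\sum_{k=0}^\infty\rho^ke_{t-k}$ with $\rho\in(-1,1)$ (ARIMA(1,1,0));
\item[(c)] $u_t=e_t+\phi e_{t-1}$ with $\phi\in(-1,1)$ (ARIMA(0,1,1)).
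\end{enumerate}
The parameters are $\balpha,\bbeta\in\R^{X+1}$ with $\sum_x\beta_x=1$, the drift $\mu\in\R$ and the variances $\sigma_e^2,\sigma_\epsilon^2>0$, together with $\rho$ in case (b) and $\phi$ in case (c).

\begin{theorem}\label{thm:AP}
Let $X\geq0$ and $T\geq2$. In each of the cases {\rm(a)}, {\rm(b)} and {\rm(c)}, the model \eqref{eq:AP} has identifiable expected values and covariance structure.
\end{theorem}

The three cases are Theorems 3.1, 4.1 and 4.2 of \citet{BRU}, who assume $T\geq4$ in case (b). The substitution of $(\balpha-\bbeta,\mu+1)$ for $(\balpha,\mu)$ shows that $T=1$ again does not suffice.

\section{Discussion}\label{sec:disc}

For all four plug-in models considered here, identifiability holds exactly when there are at least two periods, however wide the age range. In particular, no cohort has to be followed from the youngest to the oldest age. The reason is that the cohort walk has already taken $X-x+1$ steps at age $x$ in the first period, while the period walk has taken one step at every age. Our argument thus relies on the fixed starting values in \eqref{eq:walks}. Like the original theorem, it concerns population moments and makes no claim about how accurately the parameters can be estimated from a short mortality table.

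\appendix

\section{Appendix}

In both proofs we compute the parameter vector from $f$ and $g$, which shows injectivity. Sums over ages run from $0$ to $X$.

\subsection{Proof of theorem \ref{thm:APC}}

\begin{proof}
By \eqref{eq:g}, for all ages $x$ and $y$,
\begin{align}
g(x,y,2,2)-g(x,y,1,1)&=A_{xy}+B_{xy},\label{eq:one}\\
g(x,y,1,2)-(A_{xy}+B_{xy})&=\min\{X-x,\,X-y+1\}\,A_{xy}.\label{eq:two}
\end{align}
The minimum is positive whenever $x<X$. As $A$ and $B$ are symmetric, \eqref{eq:one} and \eqref{eq:two} therefore determine all their entries except $A_{XX}$ and $B_{XX}$.

The vectors $\bbeta^{(0)}$ and $\bbeta^{(1)}$ are distinct and have the same sum, so they differ at some age below $X$. Hence one of the known entries $A_{xx}$, $B_{xx}$ with $x<X$ is non-zero. Accordingly we obtain
\[
A_{XX}=A_{xX}^2/A_{xx}\qquad\text{or}\qquad B_{XX}=B_{xX}^2/B_{xx},
\]
and \eqref{eq:one} gives the other missing entry. So $A$ and $B$ are known. Because the loadings sum to one,
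\begin{equation}\label{eq:sums}
\sigma_{e_0}^2=\sum_{x,y}A_{xy},\qquad \beta_x^{(0)}=\frac{1}{\sigma_{e_0}^2}\sum_yA_{xy},
\end{equation}
and $B$ gives $\sigma_{e_1}^2$ and $\bbeta^{(1)}$ by the same formulas. Also $\sigma_\epsilon^2=g(X,X,1,1)-A_{XX}-B_{XX}$.

Finally, by \eqref{eq:f},
\[
f(x,2)-f(x,1)=\mu_0\beta_x^{(0)}+\mu_1\beta_x^{(1)},\qquad x=0,\ldots,X.
\]
Proportional vectors that both sum to one are equal, so by \eqref{eq:constraints} the vectors $\bbeta^{(0)}$ and $\bbeta^{(1)}$ are linearly independent. This determines $\mu_0$ and $\mu_1$, and \eqref{eq:f} with $t=1$ then gives $\balpha$.
\end{proof}

\subsection{Proof of theorem \ref{thm:AP}}

\begin{proof}
In each case $u_1$ and $u_2$ have mean zero and a common variance $v>0$. Let $r$ be their correlation. Then $f(x,t)=\alpha_x+\beta_x(c+\mu t)$ and
\begin{align*}
g(x,y,1,1)&=v\beta_x\beta_y+\sigma_\epsilon^2\eins_{\{x=y\}},\\
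g(x,y,1,2)&=(1+r)v\beta_x\beta_y,\\
g(x,y,2,2)&=2(1+r)v\beta_x\beta_y+\sigma_\epsilon^2\eins_{\{x=y\}}.
\end{align*}
Thus $\sigma_\epsilon^2=g(0,0,2,2)-2g(0,0,1,2)$. The first line now gives the matrix $(v\beta_x\beta_y)$, and hence $v$ and $\bbeta$ as in \eqref{eq:sums}. Summing the second line over $x$ and $y$ gives $(1+r)v$, and hence $r$. Moreover, $\mu=\sum_x(f(x,2)-f(x,1))$ and $\alpha_x=f(x,1)-\beta_x(c+\mu)$.

In the cases (a), (b) and (c) the pair $(v,r)$ equals
\[
(\sigma_e^2,\,0),\qquad
\Big(\frac{\sigma_e^2}{1-\rho^2},\,\rho\Big),\qquad
\Big((1+\phi^2)\sigma_e^2,\,\frac{\phi}{1+\phi^2}\Big),
\]
respectively. The map $\phi\mapsto\phi/(1+\phi^2)$ is strictly increasing on $(-1,1)$. So $r$ determines $\rho$ in case (b) and $\phi$ in case (c), and in every case $v$ then determines $\sigma_e^2$.
\end{proof}

\end{document}
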